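# Minimax-Optimal Stochastic Hard Thresholding for Graph-structured Sparsity under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic hard thresholding with approximate head and tail projections is a standard method for graph-structured sparsity. Its known guarantee, due to Zhou, Chen and Ying, needs a condition number below 1.03 and stops at a noise floor that does not shrink with more samples. We give an algorithm that converges linearly at every condition number and replaces the noise floor by the minimax rate. For a vector supported on $g$ connected pieces of total size $s$ in a bounded-degree graph with $p$ nodes, the noise contributes $O(\sigma^2(s+g\log(ep/g))/(\alpha^2N))$ to the squared error after $N$ samples. Here $\alpha$ is the restricted strong convexity parameter. This is the optimal rate for Gaussian noise, yet we assume only a finite variance $\sigma^2$, and each thresholding step takes time $\tilde O(p^{1+\gamma})$ for any fixed $\gamma>0$. We also treat weighted graphs and arbitrary models with head and tail projections, and we prove matching lower bounds.

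## 1 Introduction

Learning with a structured support leads to the problem

$$\min_{x\in\mathcal M(\mathbb M)}F(x),\qquad F(x):=\mathbb E f_\xi(x).\tag{1}$$

Here $\mathbb M$ is a family of allowed supports, and $\mathcal M(\mathbb M)\subseteq\mathbb R^p$ is the set of vectors with such a support. A finite sum is the case of a uniform index $\xi\in[n]$. The main example is the weighted graph model (Hegde et al., 2015). For a connected support of size $s$ in a bounded-degree graph, it lowers the statistical complexity from $s\log(p/s)$ to $s+\log p$. Exact projection onto this model is NP-hard, so algorithms use approximate head and tail projections.

Building on Nguyen et al. (2017), Zhou, Chen and Ying (2019) combined these projections with stochastic gradients in GraphStoIHT. Their main theorem states that

$$\mathbb E\|x^t-x^*\|\le\kappa_0^t\|x^0-x^*\|+\frac{A_0\,\sigma_*}{1-\kappa_0},\qquad \sigma_*:=\max_S\mathbb E\|\nabla_Sf_\xi(x^*)\|.\tag{2}$$

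The set $S$ ranges over an enlarged model, and $\kappa_0,A_0$ depend on the curvature, the step sizes and the projections. Three difficulties remain. First, $\kappa_0<1$ forces a condition number below 1.03, even with exact projections. Second, the last term does not decrease with $t$. Third, their argument needs the maximum inside the expectation, which can be much larger under heavy tails. With the maximum outside, (2) can fail (Section 5). The variance-reduced methods of Fox et al. (2024) still need a condition number below $16/15$ and retain a stochastic error term.

For unstructured sparsity, larger supports compensate for a large condition number (Jain et al., 2014; Axiotis and Sviridenko, 2022), and multistage mirror descent removes the noise floor (Juditsky et al., 2020). Heavy tails can be handled by estimating each gradient coordinate robustly (Liu et al., 2019; Merad and Gaïffas, 2022; K. Zhou et al., 2026). These coordinatewise bounds are of order $s\log p/N$ or larger, so they lose the benefit of the graph. The efficient method of Huang et al. (2011) exploits the graph but assumes sub-Gaussian noise. Optimal finite-variance mean estimators exist for general norms and constraints (Lugosi and Mendelson, 2019; Peng et al., 2026), but we know of no polynomial-time implementation of them for the graph model.

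This paper obtains the graph rate, finite-variance noise and efficiency together. Our contributions are the following.

- For the weighted graph model, we attain the Gaussian minimax rate under second moments alone. The noise term has no extra logarithm and no condition-number factor. To our knowledge, this is the first polynomial-time guarantee of this kind.

- For any model with head and tail projections, and at any condition number, the noise term decays like $(\log p/N)^{1-1/r}$ under $r$-th moments, $1\le r\le2$. The maximum over supports stays outside the expectation. The case $r=1$ already reaches the error level asserted in (2).

- We prove lower bounds matching both noise terms, and we apply the results to linear and logistic regression with heavy-tailed data.

**Outline.** Section 2 gives the assumptions, Section 3 the algorithm and Section 4 the convergence theorems. Section 5 contains the lower bounds and the counterexample, and Section 6 concludes. Proofs are in Appendix A.

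## 2 Preliminary

**Notation.** Let $p\ge2$. The norm $\|\cdot\|$ is Euclidean. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, and $\nabla_Sf=(\nabla f)_S$. For a real random variable, $\|Y\|_{L^d}=(\mathbb E|Y|^d)^{1/d}$. The Bregman divergence is $B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

A *model* is a family of subsets of $[p]$ that is closed under taking subsets. We write $\mathbb A\oplus\mathbb B=\{A\cup B:A\in\mathbb A,B\in\mathbb B\}$. We use two relaxed models with $\mathbb M\subseteq\mathbb M_{\mathcal T}$ and $\mathbb M\oplus\mathbb M_{\mathcal T}\subseteq\mathbb M_{\mathcal H}$, and we set

$$\mathbb M_i:=\mathbb M\oplus\mathbb M_{\mathcal T}\oplus\underbrace{\mathbb M_{\mathcal H}\oplus\dots\oplus\mathbb M_{\mathcal H}}_{i\text{ copies}}.$$

The algorithm draws independent copies of $\xi$, and $\mathbb E\nabla f_\xi=\nabla F$. The gradient noise is $\epsilon(x)=\nabla f_\xi(x)-\nabla F(x)$. Fix any target $x^*\in\mathcal M(\mathbb M)$, such as a solution of (1), and let

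$$\zeta:=\max_{S\in\mathbb M_{\mathcal H}}\|\nabla_SF(x^*)\|.$$

This deterministic quantity also appears in the batch case of (2). It vanishes when $\nabla F(x^*)=0$, as in well-specified regression.

**Definition 1** (Weighted graph model; Hegde et al., 2015). Let $\mathbb G=([p],\mathcal E)$ have nonnegative integer edge weights, and let $1\le g\le s\le p$. The $(\mathbb G,s,g,C)$-WGM consists of the vertex sets, and their subsets, of forests with at most $s$ vertices, at most $g$ components and weight at most $C$. The *weight-degree* $\rho\ge1$ bounds the number of edges of equal weight at any vertex. Put

$$\lambda:=\log_2\big(49\rho(1+C/s)\big).$$

**Assumption 1** (Head projection). For some $c_{\mathcal H}\in(0,1]$, given $x$ we can find $H\in\mathbb M_{\mathcal H}$ with $\|x_H\|\ge c_{\mathcal H}\max_{S\in\mathbb M_0}\|x_S\|$.

**Assumption 2** (Tail projection). For some $c_{\mathcal T}\ge1$, given $x$ we can find $T\in\mathbb M_{\mathcal T}$ with $\|x-x_T\|\le c_{\mathcal T}\min_{S\in\mathbb M}\|x-x_S\|$.

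Write $\mathrm{Tail}(x)=x_T$. The triangle inequality gives

$$\|\mathrm{Tail}(x)-x^*\|\le(1+c_{\mathcal T})\|x-x^*\|.\tag{3}$$

For the WGM and any $\nu>2$, Hegde et al. (2015) give a tail projection into the $(\mathbb G,2\nu s+g,g,2\nu C)$-WGM. It has $c_{\mathcal T}=\sqrt{1+3/(\nu-2)}$ and runs in time $O(|\mathcal E|\log^3p)$. For graphs we take $\nu=3$, so that $c_{\mathcal T}=2$ and $\mathbb M_{\mathcal T}$ can be the $(\mathbb G,7s,g,7C)$-WGM.

The next two assumptions involve an integer $\tau$, which is fixed in Theorem 1.

**Assumption 3** (Restricted strong convexity and smoothness). Whenever $\operatorname{supp}x\cup\operatorname{supp}y\in\mathbb M_\tau$,

$$\tfrac\alpha2\|x-y\|^2\le B_F(x,y)\le\tfrac\beta2\|x-y\|^2.$$

Here $\alpha>0$, and $\kappa:=\beta/\alpha$ is the condition number. It concerns only the average $F$. Noise is measured by seminorms $[\cdot]_r$, which are largest $r$-th moments over supports or directions and are defined in (4) and (6).

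**Assumption 4** (Noise growth). Whenever $\operatorname{supp}x\cup\operatorname{supp}x^*\in\mathbb M_\tau$,

$$[\epsilon(x)-\epsilon(x^*)]_2^2\le2L\,B_F(x,x^*).$$

We write $\sigma_r:=[\epsilon(x^*)]_r$. For the seminorm (4), Assumption 4 follows from convexity and restricted smoothness of the individual losses (Lemma 3).

## 3 Algorithm: GraphMedIHT

The algorithm estimates inner products of the gradient with a finite *dictionary* $\mathcal D$ of unit vectors. A *table* is a function $\phi:\mathcal D\to\mathbb R$. A vector $v$ is identified with the table $u\mapsto\langle u,v\rangle$, but a table need not come from any vector.

Fix an integer $d$ and let $K=4d-1$. For a random vector $X=X(\xi)$, draw $KB$ fresh samples and form $K$ block averages $Z_1,\dots,Z_K$ of $B$ samples each. The median-of-means table is

$$\mathrm{MoM}(X;B)(u):=\operatorname{median}_{i\le K}\langle u,Z_i\rangle.$$

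A map $\mathrm{Head}$ turns a table into a vector. We define it in two modes, together with a constant $c$ and the seminorms used in the analysis.

**Oracle mode.** This mode applies to any model satisfying Assumptions 1 and 2. Take $\mathcal D=\{e_1,\dots,e_p\}$, $d\ge\log_2(2p)$ and $c=1/c_{\mathcal H}$. Let $\mathrm{Head}(\phi)=\phi_H$, where $H$ is the head projection of $\phi$. Define

$$\|\phi\|_*=\max_{S\in\mathbb M_{\mathcal H}}\|\phi_S\|,\qquad[X]_r=\max_{S\in\mathbb M_{\mathcal H}}(\mathbb E\|X_S\|^r)^{1/r}.\tag{4}$$

**Graph mode.** This mode applies to the WGM and does not use Assumption 1. Take $\gamma\in(0,1]$, $d\ge2\log_2(9p/g)$, $c=2$ and

$$\ell=\min\Big\{s+1,\ g+\Big\lceil\frac{2s\lambda}{\gamma d}\Big\rceil\Big\},\qquad q=2g+32\ell.\tag{5}$$

A *patch* is the vertex set of a walk with at most $s/\ell$ edges and weight at most $C/\ell$. Single vertices are patches. The model $\mathbb M_{\mathcal H}$ consists of the subsets of unions of $q$ patches. The dictionary consists of the *atoms* $z/\|z\|$, where $z$ is a nonzero integer vector supported in a patch $P$ and $\|z\|_1\le3|P|/2$.

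To compute $\mathrm{Head}(\phi)$, choose atoms $u_1,u_2,\dots$ greedily. Each maximizes $|\phi(u)|$ among the atoms whose support avoids all earlier supports. Stop after $q$ choices, or when no atom remains, and return $\sum_i\phi(u_i)u_i$. Define

$$\|\phi\|_*=\max_{\mathcal U}\Big(\sum_{u\in\mathcal U}\phi(u)^2\Big)^{1/2},\qquad[X]_r=\sqrt q\,\max_{u\in\mathcal D}\|\langle u,X\rangle\|_{L^r},\tag{6}$$

where $\mathcal U$ ranges over sets of at most $q$ atoms with disjoint supports.

**Algorithm 1** (GraphMedIHT)

1. **Input:** $x^0\in\mathcal M(\mathbb M_{\mathcal T})$, $\beta$, $\tau$, $b$, the number of stages $J$ and the sample budget $N$. Set $w^0=x^0$.
2. **For** $j=0,\dots,J-1$:
   - Set $B_j=b+\lceil2^{j-J}N/(2K)\rceil$, $\ \bar\phi=\mathrm{MoM}(\nabla f_\xi(w^j);B_j)$ and $z_0=x^j$.
   - **For** $k=0,\dots,\tau-1$, with $\theta_k=2/(k+2)$:
     - $y_k=(1-\theta_k)z_k+\theta_kx^j$;
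     - $\phi_k=\bar\phi+\mathrm{MoM}\big(\nabla f_\xi(y_k)-\nabla f_\xi(w^j);b\big)$;
     - $z_{k+1}=y_k-\beta^{-1}\mathrm{Head}(\phi_k)$.
   - Set $w^{j+1}=z_\tau$ and $x^{j+1}=\mathrm{Tail}(w^{j+1})$.
3. **Return** $x^J$.

The method differs from GraphStoIHT in three ways.

- **Medians precede support selection.** Median-of-means goes back to Nemirovsky and Yudin (1983), and Lugosi and Mendelson (2019) apply it along many directions. Covering graph supports by small connected blocks is an idea of Huang et al. (2011). Our main observation is that scalar medians on these blocks suffice for a greedy head step with Gaussian accuracy.

- **The tail projection is delayed.** The inner loop is a relaxed greedy iteration (Barron et al., 2008), related to the graph Frank–Wolfe method of Zhou and Sun (2022). Sparsifying between stages follows Juditsky et al. (2020).

- **One large batch serves a whole stage.** This is the streaming form of SVRG (Johnson and Zhang, 2013; Frostig et al., 2015). It keeps $\kappa$ out of the noise term.

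**Time complexity analysis.** Each sample costs at most two gradient evaluations and $O(p)$ arithmetic. There are $J\tau$ head steps and $J$ tail projections, however large $N$ is. In graph mode with the smallest admissible $d$, Lemma 2 gives $|\mathcal D|=O(p^{1+\gamma})$, and each atom has $O(\log p)$ nonzero entries. The atoms are enumerated once from sorted adjacency lists. Forming and sorting a table takes time $O(p^{1+\gamma}\log^2p)$. Apart from gradient evaluations, the total time is

$$O(Np)+\tilde O\big(J(\kappa p^{1+\gamma}+|\mathcal E|)\big).$$

## 4 Convergence Analysis of GraphMedIHT

We begin with the lemma that connects the two modes to the optimization argument.

**Lemma 1.** In either mode, the following hold.

(a) Let $\phi$ be a table and $v\in\mathbb R^p$. Put $h=\mathrm{Head}(\phi)$ and $E=\|\phi-v\|_*$. Then $\operatorname{supp}h\in\mathbb M_{\mathcal H}$, and

$$\langle v,h\rangle\ge\|h\|^2-E\|h\|,\qquad\max_{S\in\mathbb M_0}\|v_S\|\le c(\|h\|+E).$$

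(b) Let $X-\mathbb EX=X'+X''$, where $X'$ and $X''$ have mean zero. For $r\in[1,2]$,

$$\big\|\,\|\mathrm{MoM}(X;B)-\mathbb EX\|_*\big\|_{L^d}\le16\big([X']_rB^{1/r-1}+[X'']_2B^{-1/2}\big).$$

Part (b) controls all supports simultaneously, although it assumes moments only for one fixed support or direction at a time. It therefore covers a support chosen from the same samples.

**Theorem 1.** Run Algorithm 1 in either mode with

$$\tau=\lceil128c^2(1+c_{\mathcal T})^2\kappa\rceil,\qquad b=1+\lfloor2^{17}L\tau/\beta\rfloor.$$

Suppose Assumptions 3 and 4 hold. Let $J\ge1$ and $N\ge JN_0$, where $N_0=2K(\tau+2)b$. Then the algorithm draws at most $N$ samples and returns $x^J\in\mathcal M(\mathbb M_{\mathcal T})$. For every $r\in[1,2]$,

$$\big(\mathbb E\|x^J-x^*\|^d\big)^{1/d}\le(1+c_{\mathcal T})\sqrt\kappa\,2^{-J}\|x^0-x^*\|+\frac{C_0c(1+c_{\mathcal T})^2}{\alpha}\Big(\zeta+\sigma_r\Big(\frac dN\Big)^{1-1/r}\Big),\tag{7}$$

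where $C_0$ is an absolute constant.

The algorithm does not need to know $r$, $\sigma_r$, $\zeta$ or $\|x^0-x^*\|$. For fixed $c$ and $c_{\mathcal T}$, we have $N_0=O(d\kappa(1+L/\alpha))$. By Markov's inequality, the error is at most $e$ times the right side of (7) with probability at least $1-e^{-d}$.

In oracle mode, $\zeta\le\sigma_*$ and $\sigma_1\le2\sigma_*$. Thus $r=1$ gives the error level $O(\sigma_*/\alpha)$ at every condition number and for all fixed projection constants. A finite moment of any order $r>1$ makes the stochastic term vanish as $N$ grows. Graph mode gives our main result.

**Theorem 2.** Let $\mathbb M$ be the $(\mathbb G,s,g,C)$-WGM, and use graph mode under Assumption 3. Suppose that, for every unit vector $u$ supported in a patch and every $x$ as in Assumption 4,

$$\mathbb E\langle u,\epsilon(x^*)\rangle^2\le\sigma^2,\qquad\mathbb E\langle u,\epsilon(x)-\epsilon(x^*)\rangle^2\le2L_0B_F(x,x^*).$$

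Put $\Lambda=gd+s\lambda/\gamma$, and use the parameters of Theorem 1 with $L=qL_0$. Then $N_0=O(\kappa(d+\Lambda L_0/\alpha))$, and for $N\ge JN_0$,

$$\big(\mathbb E\|x^J-x^*\|^d\big)^{1/d}\le3\sqrt\kappa\,2^{-J}\|x^0-x^*\|+\frac{C_1}{\alpha}\Big(\zeta+\sigma\sqrt{\frac\Lambda N}\Big),\tag{8}$$

where $C_1$ is an absolute constant. For fixed $\gamma$ and the smallest admissible $d$,

$$\Lambda=O\big(g\log(ep/g)+s\log(2\rho(1+C/s))\big).$$

Table 1 compares the guarantees for one connected component in a bounded-degree graph with unit weights.

*Table 1. Noise contribution to the squared error, with $\alpha$ and $\kappa$ held fixed.*

| Method | Condition number | Noise term |
|---|---|---|
| GraphStoIHT (Zhou et al., 2019) | below 1.03 | does not decay |
| Fox et al. (2024) | below 16/15 | set by the batch size |
| Coordinatewise robust methods | arbitrary | $\sigma^2s\log p/N$ or larger |
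| Theorem 2 | arbitrary | $\sigma^2(s+\log p)/N$ |
| Lower bound, Gaussian noise (Theorem 3) | 1 | $\sigma^2(s+\log p)/N$ |

The output lies in the same model $\mathbb M_{\mathcal T}$ as that of GraphStoIHT. However, Theorems 1 and 2 assume curvature on $\mathbb M_\tau$ with $\tau=O(\kappa)$, whereas Zhou et al. (2019) assume it on $\mathbb M_1$. In their regime $\kappa_0<1$, the noise floor can be removed without this enlargement.

**Proposition 1.** Suppose each $f_\xi$ is convex and $\beta$-smooth on $\mathbb M_1$, and $F$ is $\alpha$-strongly convex on $\mathbb M_1$, in the sense of Assumption 3. Let $\varphi(\eta)=\sqrt{\alpha\beta\eta^2-2\alpha\eta+1}$. Take $\eta,\omega\in(0,2/\beta)$ with $\alpha_0:=c_{\mathcal H}\alpha\omega-\varphi(\omega)\in(0,1)$, and put

$$\kappa_0=(1+c_{\mathcal T})\Big(\varphi(\eta)+\sqrt{1-\alpha_0^2}\Big),\qquad A=(1+c_{\mathcal T})\Big(\eta+\frac{2\omega\alpha_0}{\sqrt{1-\alpha_0^2}}\Big).$$

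In oracle mode, start from $x^0\in\mathcal M(\mathbb M_{\mathcal T})$ and iterate

$$x^{t+1}=\mathrm{Tail}\big(x^t-\eta\,\mathrm{Head}(\mathrm{MoM}(\nabla f_\xi(x^t);B_t))\big).$$

Then $R_t=(\mathbb E\|x^t-x^*\|^d)^{1/d}$ satisfies, for every $r\in[1,2]$,

$$R_{t+1}\le\big(\kappa_0+16A\beta B_t^{-1/2}\big)R_t+A\big(\zeta+16\sigma_rB_t^{1/r-1}\big).$$

Here $\kappa_0$ is exactly the contraction factor in (2). We next apply Theorem 2 to two common losses. In both, a sample $\xi=(a,y)$ is a single observation.

**Graph sparse linear regression.** Let $y=\langle a,x^*\rangle+\varepsilon$, with $\mathbb E[\varepsilon\mid a]=0$ and $\mathbb E[\varepsilon^2\mid a]\le\varsigma^2$. Take $f_\xi(x)=\frac12(\langle a,x\rangle-y)^2$.

**Corollary 1.** Suppose every unit vector $u\in\mathcal M(\mathbb M_\tau)$ satisfies $\alpha\le\mathbb E\langle a,u\rangle^2\le\beta$ and $\mathbb E\langle a,u\rangle^4\le\chi(\mathbb E\langle a,u\rangle^2)^2$. Then (8) holds with $\zeta=0$, $\sigma=\varsigma\sqrt\beta$ and $N_0=O(\chi\kappa^2\Lambda)$.

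**Graph logistic regression.** Let $y\in\{\pm1\}$ and $f_\xi(x)=\log(1+e^{-y\langle a,x\rangle})+\frac\alpha2\|x\|^2$, with any $\alpha>0$.

**Corollary 2.** Suppose $\mathbb E\langle a,u\rangle^4\le\vartheta^2$ for every unit vector $u\in\mathcal M(\mathbb M_\tau)$. Then (8) holds with $\beta=\alpha+\vartheta/4$, $\sigma^2=\vartheta$ and $N_0=O(\kappa^3\Lambda)$.

## 5 Lower Bounds and a Counterexample

**Optimality of the noise terms.** Consider the losses

$$f_\xi(x)=\tfrac\alpha2\|x\|^2-\langle\xi,x\rangle,\qquad\mathbb E\xi=\alpha x^*.$$

They have $\kappa=1$ and $L=L_0=\zeta=0$. Below, $\hat x$ is any possibly randomized estimator that sees $N$ such losses in full, and $c_0>0$ is an absolute constant.

**Theorem 3.** Let $\sigma>0$.

(a) Let $\mathbb M=\mathbb M_{\mathcal T}$ consist of the sets of size at most one, and $\mathbb M_{\mathcal H}$ of those of size at most two. Let $p\ge16$, $N\ge\ln p$ and $r\in[1,2]$. Some instance with $\sigma_r\le\sigma$ in oracle mode satisfies

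$$\mathbb E\|\hat x-x^*\|\ge c_0\frac\sigma\alpha\Big(\frac{\ln p}N\Big)^{1-1/r}.$$

(b) Let $\xi\sim\mathcal N(\alpha x^*,\sigma^2I)$. For every connected graph with unit weights, some $x^*$ supported in the $(\mathbb G,s,g,s)$-WGM satisfies

$$\mathbb E\|\hat x-x^*\|^2\ge c_0\frac{\sigma^2\big(s+g\ln(ep/g)\big)}{\alpha^2N}.$$

(c) If $\rho\ge2$, $C\ge s\ge2$ and $p\ge s+\rho C$, there is a graph of weight-degree $\rho$ whose $(\mathbb G,s,g,C)$-WGM satisfies the bound in (b) with $s\lambda$ in place of $s$.

For fixed $\gamma$ and the smallest $d$, the noise term in (8) is therefore optimal on every connected unit-weight graph of bounded degree. Its worst-case dependence on $\rho$ and $C/s$ is also optimal. In each construction $\|x^*\|$ has the same order as the error bound, so these bounds do not come from a distant starting point.

**GraphStoIHT does not satisfy (2).** Use the models of Theorem 3(a) with exact projections and $p\ge4$. Let $f_\xi(x)=\frac12\|x-\xi\|^2$, with $\xi$ uniform on $\{\pm e_1,\dots,\pm e_p\}$. Then $x^*=0$, $\alpha=\beta=1$ and $\sigma_*=4/p$, where the maximum defining $\sigma_*$ runs over $\mathbb M_1$.

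Take $x^0=0$, $\eta=1$ and $\omega=0.99$. (Zhou et al. denote $\omega$ by $\tau$.) Then $\kappa_0<0.4$, and the right side of (2) is $O(1/p)$. But the gradient $x^t-\xi_t$ has at most two nonzero entries, so the head projection keeps all of it. Hence $x^{t+1}=\xi_t$, and the error equals 1 after every step.

The gap in the proof is the inequality $\mathbb E\|\nabla_Hf_\xi(x^*)\|\le\sigma_*$, which fails because $H$ depends on $\xi$. On the same instance, Theorem 1 with $r=1$ gives error $O(1/p)$ from $O(\log p)$ samples.

## 6 Conclusion and Future Work

Finite variance is enough to obtain the Gaussian rate for graph-structured sparsity efficiently and at every condition number. We have not optimized the constants or run experiments. We also do not claim that the dependence of $N_0$ on $\kappa$ is optimal. It remains open whether $p^{1+\gamma}$ can be reduced to $\tilde O(p)$ at the same rate, and whether a black-box head projection suffices for the Gaussian rate in every model.

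## A Proofs

Two auxiliary lemmas come first. We then prove Lemma 1, the upper bounds and the lower bounds.

**Lemma 2** (Patches). In graph mode:

(a) Every set in $\mathbb M_0$ is covered by $q$ patches, so $\mathbb M_0\subseteq\mathbb M_{\mathcal H}$.

(b) If $Q$ is a subset of a patch and $v_Q\ne0$, some atom $u$ supported in $Q$ satisfies $\langle u,v\rangle\ge\frac{\sqrt3}2\|v_Q\|$.

(c) $|\mathcal D|\le9p\,2^{\gamma d/2}$ and $2|\mathcal D|/q\le2^d$.

(d) $qd\le68\Lambda$, and $\mathbb M_{\mathcal H}$ is contained in the $(\mathbb G,102s,q,34C)$-WGM.

*Proof.* (a) A set in $\mathbb M_0$ is covered by at most $2g$ trees, which together have at most $8s$ edges and weight at most $8C$. Traverse each tree by a walk that uses each edge twice. Follow this walk, extending the current piece until the next edge would violate a patch limit. Drop that edge and start a new piece at its far endpoint. No vertex is lost.

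At each cut, the finished piece together with the dropped edge has more than $s/\ell$ edges or weight more than $C/\ell$. These portions of the walks are disjoint. The walks have at most $16s$ edges and weight at most $16C$, so there are at most $32\ell$ cuts and at most $q$ pieces.

(b) Let $P\supseteq Q$ be a patch and put $m=|P|$. Round each coordinate of $y=\sqrt m\,v_Q/\|v_Q\|$ to a nearest integer, obtaining $z$. Then

$$\operatorname{supp}z\subseteq Q,\qquad\|z\|_1\le\|y\|_1+m/2\le3m/2,\qquad\|z-y\|\le\|y\|/2.$$

So $z\ne0$, and its angle with $y$ is at most $30^\circ$. Take $u=z/\|z\|$.

(c) A patch of size $m$ contributes at most

$$\sum_{z\in\mathbb Z^m}2^{3m/2-\|z\|_1}=(3\cdot2^{3/2})^m\le9^m$$

atoms. If $\ell=s+1$, all patches are single vertices and $|\mathcal D|\le9p$.

Otherwise put $a=\lfloor s/\ell\rfloor\ge1$ and $W=\lfloor C/\ell\rfloor$. A walk with $i$ edges is specified by its start, its sequence of weights, and at most $\rho$ choices at each step. There are $\binom{W+i}{i}$ weight sequences with sum at most $W$. The number of patches is therefore at most

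$$p(a+1)\rho^a\binom{W+a}a\le p\big(2e\rho(1+W/a)\big)^a\le p\big(2e\rho(1+C/s)\big)^{s/\ell}.$$

The last step uses that $(1+W/a)^a$ is nondecreasing in $a$ and in $W$. Each patch has at most $a+1$ vertices, and $18e<49$. Hence

$$|\mathcal D|\le9p\,2^{s\lambda/\ell}\le9p\,2^{\gamma d/2}.$$

In both cases, $q\ge2g$ gives $2|\mathcal D|/q\le(9p/g)2^{d/2}\le2^d$.

(d) Since $g\le\ell$, we have $q\le34\ell$. Also $\ell\le2g+2s\lambda/(\gamma d)$, which gives $qd\le68\Lambda$. A union of $q$ patches has at most $q(1+s/\ell)\le34(\ell+s)\le102s$ vertices. It is spanned by a forest with at most $q$ components and weight at most $qC/\ell\le34C$. ∎

**Lemma 3** (Co-coercivity). Suppose each $f_\xi$ is convex and $\beta'$-smooth on $\mathbb M_{i+1}$. In oracle mode, Assumption 4 then holds on $\mathbb M_i$ with $L=\beta'$.

*Proof.* Let $G=B_{f_\xi}(\cdot,x^*)\ge0$. For $S\in\mathbb M_{\mathcal H}$, put $v=\nabla_SG(x)=(\nabla f_\xi(x)-\nabla f_\xi(x^*))_S$. Smoothness gives

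$$0\le G(x-v/\beta')\le G(x)-\|v\|^2/(2\beta').$$

Thus $\mathbb E\|v\|^2\le2\beta'B_F(x,x^*)$, and centering $v$ does not increase its second moment. ∎

**Remark 1.** Lemma 3 is the standard co-coercivity argument, also used by Nguyen et al. (2017) and Zhou et al. (2019).

### Proof of Lemma 1

**(a)** In oracle mode,

$$\langle v,h\rangle=\|h\|^2-\langle(\phi-v)_H,h\rangle\ge\|h\|^2-E\|h\|.$$

For $S\in\mathbb M_0$ we have $\|v_S\|\le\|\phi_S\|+E\le\|h\|/c_{\mathcal H}+E$.

In graph mode, write $\mathsf e=\phi-v$. The selected atoms $u_i$ have disjoint supports $U_i$. Hence $\|h\|^2=\sum_i\phi(u_i)^2$, and

$$\langle v,h\rangle=\sum_i\phi(u_i)\big(\phi(u_i)-\mathsf e(u_i)\big)\ge\|h\|^2-E\|h\|.$$

Let $U=\bigcup_iU_i\in\mathbb M_{\mathcal H}$. For each $i$ with $v_{U_i}\ne0$, Lemma 2(b) gives an atom $u_i'$ supported in $U_i$. This atom was available at the $i$-th choice, so

$$\tfrac{\sqrt3}2\|v_{U_i}\|\le|\phi(u_i)|+|\mathsf e(u_i')|.$$

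The $u'_i$ have disjoint supports. The triangle inequality in $\ell^2$ now gives $\|v_U\|\le\frac2{\sqrt3}(\|h\|+E)$.

Next let $S\in\mathbb M_0$, and suppose $v_{S\setminus U}\neq0$. Then some single-vertex atom is still available, so the greedy procedure made all $q$ choices. By Lemma 2(a), we can partition $S\setminus U$ into subsets $Q_1,\dots,Q_q$ of patches. For each $i$ with $v_{Q_i}\ne0$, Lemma 2(b) gives an atom $u''_i$ supported in $Q_i$. It was available at every choice, so

$$\tfrac{\sqrt3}2\|v_{Q_i}\|\le|\phi(u_i)|+|\mathsf e(u_i'')|.$$

Thus $\|v_{S\setminus U}\|\le\frac2{\sqrt3}(\|h\|+E)$, which also holds trivially if $v_{S\setminus U}=0$. Together, the two estimates give $\|v_S\|\le\sqrt{8/3}\,(\|h\|+E)\le 2(\|h\|+E)$.

**(b)** Let $Y_1,\dots,Y_B$ be independent copies of a centered Euclidean random vector $Y$. Symmetrization and $r\le2$ give

$$\mathbb E\Big\|\sum_iY_i\Big\|\le2\,\mathbb E\Big(\sum_i\|Y_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|Y_i\|^r\Big)^{1/r}\le2\big(B\,\mathbb E\|Y\|^r\big)^{1/r}.$$

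Apply this on each fixed support or direction. A centered block average $Z$ of $X$ then satisfies

$$[Z]_1\le2[X']_rB^{1/r-1}+2[X'']_2B^{-1/2}.\tag{9}$$

Let $\mathsf e=\mathrm{MoM}(X;B)-\mathbb EX$ and $a_u=\mathbb E|\langle u,Z\rangle|$. If $|\mathsf e(u)|>t$, then at least $2d$ of the $4d-1$ centered block values exceed $t$ in absolute value. Independence and Markov's inequality give

$$\Pr(|\mathsf e(u)|>t)\le\binom{4d-1}{2d}(a_u/t)^{2d}\le(4a_u/t)^{2d}.$$

Integrating this tail yields

$$\mathbb E|\mathsf e(u)|^d\le(4a_u)^d\Big(1+\int_1^\infty d\,t^{-d-1}\,\mathrm dt\Big)=2(4a_u)^d.\tag{10}$$

In oracle mode, ignore the coordinates with $a_i=0$, where $\mathsf e_i=0$ almost surely. Jensen's inequality gives $\|(a_i)_{i\in S}\|\le\mathbb E\|Z_S\|$. Therefore

$$\|\mathsf e\|_*\le[Z]_1\max_i|\mathsf e_i|/a_i.$$

By (10), the maximum has $L^d$ norm at most $4(2p)^{1/d}\le8$.

In graph mode, Hölder's inequality gives

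$$\|\mathsf e\|_*\le q^{1/2-1/d}\Big(\sum_{u\in\mathcal D}|\mathsf e(u)|^d\Big)^{1/d}.$$

By (10) and Lemma 2(c), its $L^d$ norm is at most $4(2|\mathcal D|/q)^{1/d}[Z]_1\le8[Z]_1$. In both modes, (9) completes the proof. ∎

### Proof of Theorem 1

The number of samples is

$$K\sum_{j<J}(B_j+\tau b)\le N/2+JK(\tau+2)b\le N.$$

Fix $r$ with $\sigma_r<\infty$, since otherwise there is nothing to prove. Define

$$D(x)=B_F(x,x^*),\qquad\Gamma=c^2(1+c_{\mathcal T})^2\kappa,\qquad\Delta_j=\|D(w^j)\|_{L^{d/2}}.$$

Since $d\ge2$, the triangle inequality holds in $L^{d/2}$.

The function $D$ has the same Bregman divergence as $F$. Within stage $j$, the points $x^*,x^j,y_k,z_k$ are supported in one common set of $\mathbb M_\tau$. On that coordinate subspace, $D$ is nonnegative, $\alpha$-strongly convex and $\beta$-smooth. Put $R=\|x^j-x^*\|$. By (3) and strong convexity at $w^j$,

$$\|R^2\|_{L^{d/2}}\le2(1+c_{\mathcal T})^2\Delta_j/\alpha.\tag{11}$$

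This also holds for $j=0$, because $w^0=x^0$.

**One inner step.** Write

$$v=\nabla D(y_k)=\nabla F(y_k)-\nabla F(x^*),\qquad h=\mathrm{Head}(\phi_k),\qquad E_k=\|\phi_k-v\|_*.$$

Apply convexity at $y_k$ to the points $z_k$ and $x^*$, with weights $1-\theta_k$ and $\theta_k$. Since $D(x^*)=0$,

$$D(y_k)\le(1-\theta_k)D(z_k)+\theta_k\langle v,x^j-x^*\rangle.$$

The support of $x^j-x^*$ lies in $\mathbb M_0$. So Lemma 1(a) bounds the inner product by $cR(\|h\|+E_k)$. Smoothness and Lemma 1(a) also give

$$D(z_{k+1})\le D(y_k)-\frac{\langle v,h\rangle}\beta+\frac{\|h\|^2}{2\beta}\le D(y_k)-\frac{\|h\|^2}{2\beta}+\frac{E_k\|h\|}\beta.$$

Combine these bounds and maximize over $\|h\|$:

$$\begin{aligned}D(z_{k+1})&\le(1-\theta_k)D(z_k)+\frac{(E_k+\beta c\theta_kR)^2}{2\beta}+c\theta_kRE_k\\&\le(1-\theta_k)D(z_k)+\frac32\beta c^2\theta_k^2R^2+\frac{3E_k^2}{2\beta}.\end{aligned}\tag{12}$$

**The table error.** The table $\phi_k-v$ is the sum of $\nabla F(x^*)$ and the errors of two median-of-means tables. We have $\|\nabla F(x^*)\|_*\le\zeta$, by Bessel's inequality in graph mode. The noises in the two tables are

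$$\epsilon(x^*)+\big(\epsilon(w^j)-\epsilon(x^*)\big)\quad\text{and}\quad\big(\epsilon(y_k)-\epsilon(x^*)\big)-\big(\epsilon(w^j)-\epsilon(x^*)\big).$$

Apply Lemma 1(b) and Assumption 4 to each table, conditionally on the history before its samples are drawn. Then take unconditional $L^d$ norms. Put

$$\psi_j=\zeta+16\sigma_rB_j^{1/r-1},\qquad V_k=\|D(y_k)\|_{L^{d/2}}.$$

Since $B_j\ge b$, we obtain

$$\|E_k\|_{L^d}\le\psi_j+16\sqrt{2L/b}\,\big(2\sqrt{\Delta_j}+\sqrt{V_k}\big).$$

Let $\iota=1/(16\tau)$. Squaring, and using $(2\sqrt{\Delta_j}+\sqrt{V_k})^2\le5(\Delta_j+V_k)$ and the choice of $b$, gives

$$\frac3{2\beta}\|E_k^2\|_{L^{d/2}}\le\frac{3\psi_j^2}\beta+\frac{7680L}{\beta b}(\Delta_j+V_k)\le\frac{3\psi_j^2}\beta+\iota(\Delta_j+V_k).\tag{13}$$

**One stage.** Let $\delta_k=\|D(z_k)\|_{L^{d/2}}$. Convexity, the bound $D(x^j)\le\beta R^2/2$ and (11) give

$$V_k\le(1-\theta_k)\delta_k+\theta_k\Gamma\Delta_j.$$

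Substitute this, (11) and (13) into (12). Since $\iota\le\theta_k$,

$$\delta_{k+1}\le(1+\iota)(1-\theta_k)\delta_k+4\theta_k^2\Gamma\Delta_j+\iota\Delta_j+3\psi_j^2/\beta.$$

Multiplying by $(k+1)(k+2)\le\tau(\tau+1)$ gives

$$(k+1)(k+2)\delta_{k+1}\le(1+\iota)k(k+1)\delta_k+16\Gamma\Delta_j+\tau(\tau+1)\big(\iota\Delta_j+3\psi_j^2/\beta\big).$$

The coefficient of $\delta_0$ is zero. Iterate over $k=0,\dots,\tau-1$, and use $(1+\iota)^\tau\le4/3$ and $\tau\ge128\Gamma$:

$$\Delta_{j+1}=\delta_\tau\le\frac43\Big(\frac{16\Gamma}{\tau+1}+\frac1{16}\Big)\Delta_j+\frac{4\tau\psi_j^2}\beta\le\frac14\Delta_j+\frac{4\tau\psi_j^2}\beta.\tag{14}$$

**All stages.** Let $M=N/(2K)$. Since $B_j\ge2^{j-J}M$ and $0\le2-2/r\le1$,

$$\psi_j^2\le2\zeta^2+512\cdot2^{J-j}\sigma_r^2M^{2/r-2}.$$

Unrolling (14) yields

$$\Delta_J\le4^{-J}\frac\beta2\|x^0-x^*\|^2+\frac{4\tau}\beta\Big(\frac83\zeta^2+2048\,\sigma_r^2M^{2/r-2}\Big).$$

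Apply (11) at $j=J$ and take square roots. Since $\tau\le129\Gamma$ and $M\ge N/(8d)$, this proves (7). ∎

### Proof of Theorem 2

By (6), $\sigma_2\le\sqrt q\,\sigma$, and Assumption 4 holds with $L=qL_0$. Apply Theorem 1 with $r=2$ and $c=c_{\mathcal T}=2$. Lemma 2(d) gives

$$\sigma_2\sqrt{d/N}\le\sigma\sqrt{68\Lambda/N},\qquad dL\le68\Lambda L_0.$$

These are the required bounds for (8) and for $N_0$. ∎

### Proof of Proposition 1

Put $z=x^t-x^*$, $v=\nabla F(x^t)-\nabla F(x^*)$ and $\Omega=\operatorname{supp}x^t\cup\operatorname{supp}x^*$. Let $\phi$ be the table used at step $t$, let $H$ be its head projection, and put $E=\|\phi-v\|_*$.

On $\Omega\cup H\in\mathbb M_1$, co-coercivity and strong convexity give $\|v_{\Omega\cup H}\|^2\le\beta\langle v,z\rangle$ and $\langle v,z\rangle\ge\alpha\|z\|^2$. Hence

$$\|z-\eta'v_{\Omega\cup H}\|\le\varphi(\eta')\|z\|\qquad\text{for all }\eta'\in(0,2/\beta).$$

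The head property gives $\|v_H\|\ge c_{\mathcal H}\|v_\Omega\|-2E\ge c_{\mathcal H}\alpha\|z\|-2E$. Taking $\eta'=\omega$, we get $\|z_H\|\ge\alpha_0\|z\|-2\omega E$. For $a,a'\ge0$ we have $\max(a-a',0)^2\ge a^2-2aa'$, so

$$\|z_{H^c}\|^2\le(1-\alpha_0^2)\|z\|^2+4\alpha_0\omega E\|z\|\le\Big(\sqrt{1-\alpha_0^2}\,\|z\|+\frac{2\alpha_0\omega E}{\sqrt{1-\alpha_0^2}}\Big)^2.$$

By (3),

$$\|x^{t+1}-x^*\|\le(1+c_{\mathcal T})\big(\|(z-\eta v)_H\|+\|z_{H^c}\|+\eta E\big)\le\kappa_0\|z\|+AE.$$

Finally, apply Lemma 1(b) conditionally on $x^t$, and use Lemma 3 with $i=0$. This gives

$$\|E\|_{L^d}\le\zeta+16\sigma_rB_t^{1/r-1}+16\beta B_t^{-1/2}R_t.$$

Taking $L^d$ norms in the preceding display proves the claim. ∎

**Remark 2.** The deterministic part of this proof follows Zhou et al. (2019). Here it is applied to each realization, and Lemma 1(b) accounts for the dependence of $H$ on the samples.

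### Proofs of Corollaries 1 and 2

For linear regression, $B_F(x,x')=\frac12\mathbb E\langle a,x-x'\rangle^2$, so Assumption 3 holds. The gradient at $x^*$ is $-\varepsilon a$, which gives $\zeta=0$ and $\sigma^2=\varsigma^2\beta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\langle a,u\rangle^2\langle a,x-x^*\rangle^2\big]\le2\chi\beta B_F(x,x^*).$$

Theorem 2 applies with $L_0=\chi\beta$, and $d\le\Lambda$ gives the bound on $N_0$.

For logistic regression, the scalar loss has first derivative at most 1 in absolute value and second derivative in $[0,1/4]$. Also $\mathbb E\langle a,u\rangle^2\le\vartheta$. This gives the stated $\beta$ and $\sigma$, because the ridge term contributes no noise. Moreover,

$$\mathbb E\langle u,\epsilon(x)-\epsilon(x^*)\rangle^2\le\frac{\vartheta^2}{16}\|x-x^*\|^2\le\frac{\vartheta^2}{8\alpha}B_F(x,x^*).$$

Theorem 2 applies with $L_0=\vartheta^2/(16\alpha)\le\alpha\kappa^2$. ∎

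### Proof of Theorem 3

We use the following consequence of Fano's inequality. Suppose $m\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\ln m$ from one reference law. Under the uniform prior, every test then errs with probability at least $1-(\frac14\ln m+\ln2)/\ln m\ge\frac12$.

**(a)** Put $\pi=\ln p/(4N)$ and $a=\sigma/(4\pi^{1/r})$. Under the reference law, the coordinates of $\xi$ are independent. Each equals $a$ or $-a$ with probability $\pi/2$ apiece, and is zero otherwise. Under hypothesis $i$, coordinate $i$ instead equals $a$ with probability $\pi$ and is zero otherwise.

Then $x^*=a\pi e_i/\alpha$. Each centered coordinate has $L^r$ norm at most $2a\pi^{1/r}$, so $\sigma_r\le\sigma$. The divergence of $N$ samples is $N\pi\ln2\le\frac14\ln p$. The targets are $\sqrt2a\pi/\alpha$ apart, so Fano's inequality gives

$$\max_i\mathbb E\|\hat x-x^*\|\ge\frac{a\pi}{2\sqrt2\,\alpha}=\frac{\sigma\pi^{1-1/r}}{8\sqrt2\,\alpha}.$$

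**(b), (c)** Suppose there are $k$ disjoint blocks of $m$ vertices such that every choice of one vertex from each block lies in $\mathbb M$. We claim that, for an absolute constant $c'>0$,

$$\sup_{x^*}\mathbb E\|\hat x-x^*\|^2\ge c'\,\frac{\sigma^2k\ln(em)}{\alpha^2N}.\tag{15}$$

Use a prior that is independent across blocks. The observations in other blocks are then independent randomness, so it suffices to bound the risk in each block and add.

If $m\ge16$, let $\alpha x^*$ have one uniformly placed entry $a=\sigma\sqrt{\ln m/(2N)}$ in each block. The divergence from the zero-mean law is $\frac14\ln m$. Fano's inequality gives risk at least $a^2/(4\alpha^2)$ per block.

If $m<16$, fix one vertex in each block and give $\alpha x^*$ the value $\pm\sigma/\sqrt N$ there, with a uniform sign. Every test of the sign errs with probability at least $\Pr(\mathcal N(0,1)>1)$, and an error costs at least $\sigma^2/(\alpha^2N)$. This proves (15).

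Any $g$ vertices form a forest of weight zero. So (15) always applies with $(k,m)=(g,\lfloor p/g\rfloor)$, giving the term $g\ln(ep/g)$.

For (b), a connected graph contains a tree on $s$ vertices. So (15) also applies with $(k,m)=(s,1)$.

For (c), take a path on $\lfloor s/2\rfloor$ vertices with edges of weight zero. To each path vertex attach $\rho$ leaves of each weight $1,\dots,\lfloor C/s\rfloor$, and add isolated vertices to reach $p$. This graph has weight-degree $\rho$. The path together with one leaf at each of its vertices has at most $s$ vertices and weight at most $C$. So (15) applies with $(k,m)=(\lfloor s/2\rfloor,\rho\lfloor C/s\rfloor)$, giving the term $s\lambda$.

In each case, the larger of the two lower bounds is at least half their sum. ∎
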